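# STOCHASTIC STABILITY BY BALANCING FLOWS

Claude

*Autonomous unpublished manuscript*

Consider a finite Markov chain that is perturbed by a small noise $\varepsilon$. Suppose that the perturbed chain is irreducible, and that each possible transition has probability asymptotic to a constant times a power of $\varepsilon$. Young (1993) showed that the stationary distribution converges as the noise vanishes, and that the limit is supported on exactly those recurrent classes of the unperturbed chain that have minimum stochastic potential. We give a short, self-contained proof. It rescales the stationary distribution and takes limits in the identity that equates the flow into a set with the flow out of it. The only combinatorial step is the exchange of one edge in a tree. Neither the Markov chain tree formula nor a reduction of the state space is needed.

KEYWORDS: Stochastic stability, perturbed Markov process, stochastic potential, flow balance.

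> All the rivers run into the sea; yet the sea is not full.
> Ecclesiastes 1:7

## 1. INTRODUCTION

A STATE IS STOCHASTICALLY STABLE if it keeps a positive share of the long run as random disturbances become rare. A society may have several ways of dividing a harvest, or of deciding who yields at a crossing, each of which would last forever if no one erred. Occasional errors carry it from one to another, and some are much harder to dislodge than others. Which of them will be seen most of the time?

The standard answer is Theorem 4 of Young (1993), which contains his Theorem 2 on adaptive play. Count the errors needed to pass from each recurrent class of the error-free process to each other class. Then find, for each class, the cheapest tree leading to it from all the rest. The stable classes are those whose trees cost least.

Young's proof has two parts. Following Kandori, Mailath, and Rob (1993), he first uses a formula of Freidlin and Wentzell (1984, Chapter 6, Lemma 3.1), which writes the stationary distribution as a sum over trees on the whole state space. He then shows that trees on states can be replaced by trees on classes. This second part is delicate, because paths from different classes can merge and share their costs. He handles it by labelling the junctions and repeatedly cutting and regrafting subtrees, in two cases.

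We shall show that both parts can be dispensed with. Our proof covers the same finite, regularly perturbed processes, and it gives both the existence of the limit and its support. It consists of one lemma and a passage to the limit, and it occupies Section 4.

## 2. OUTLINE OF THE ARGUMENT

We guess the order of magnitude of every stationary probability, and then check the guess. The guess assigns an order of magnitude to the flow of probability along each edge. An exchange of one edge in an optimal tree shows that every edge lies on a closed path whose guessed flows are at least as large as its own. Hence the largest guessed flows into and out of any set have the same order.

Now divide the true stationary probabilities by the guessed ones, normalize, and let the noise vanish. The balance of inflow and outflow becomes a system of linear equations, with exactly one solution among probability vectors. This solution is strictly positive. Uniqueness gives convergence, and positivity confirms the guess.

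The ingredients have a history. Connors and Kumar (1988) balanced orders of magnitude across cuts in their study of simulated annealing, and Desai, Kumar, and Kumar (1994) related that work to stationary distributions. The closest argument we know is that of Puhalskii (2021). In a general large deviations setting, he shows that the balance of maximal flows between sets of attractors determines the exponents of the invariant measure, and that the Freidlin–Wentzell tree expression solves these equations. Exponents alone do not decide whether a probability converges, or whether its limit is positive.

Our guess is the finite version of the rate function of Freidlin and Wentzell (1984, Chapter 6, Section 4). The edge exchange is the one used in the usual proof of their tree formula. The link between closed paths and balanced cuts appears in Rothblum, Schneider, and Schneider (1992). The uniqueness argument is the familiar one from Perron–Frobenius theory.

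Another line of work eliminates or collapses states and studies the smaller process that remains. Wicks and Greenwald (2005) and Alberici, Gabrielli, and Pallotta (2026) compute the limiting distribution recursively in this way, relying on the tree formula. Betz and Le Roux (2015) obtain a recursive algorithm for the stable states under weaker assumptions than Young's.

Two steps appear to be new. We verify balance on the original state space directly from trees on the classes, which removes the need for surgery or elimination. And we rescale before taking limits, so that the balance equations remain linear, which removes the need for the tree formula.

## 3. PERTURBED MARKOV PROCESSES

Let $P^0$ be a transition matrix on a finite set $X$. All limits below are taken as $\varepsilon\to0$.

REGULAR PERTURBATION: A family of transition matrices $P^\varepsilon$ on $X$, $0<\varepsilon\le a$, is a *regular perturbation* of $P^0$ if

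(1) every $P^\varepsilon$ is irreducible;

(2) $P^\varepsilon\to P^0$;

(3) for each pair $(x,y)$, either $P^\varepsilon_{xy}=0$ for all $\varepsilon$, or $\varepsilon^{-r(x,y)}P^\varepsilon_{xy}\to c_{xy}$ for some $r(x,y)\ge0$ and $0<c_{xy}<\infty$.

These are Young's conditions, except that we do not require aperiodicity. By (1), $P^\varepsilon$ has a unique stationary distribution $\mu^\varepsilon$. A state $x$ is *stochastically stable* if $\lim\mu^\varepsilon_x>0$.

RESISTANCE: The pairs of the second kind in (3) are the edges of a directed graph $G$ on $X$, and $r(x,y)$ is the *resistance* of the edge $(x,y)$. The resistance of a path is the sum over its edges. Paths may repeat vertices and edges. Let $d(x,y)$ be the least resistance of a path from $x$ to $y$, with $d(x,x)=0$.

By (1), $d$ is finite. By (2) and (3), the edges of zero resistance are precisely the transitions possible under $P^0$. Let $X_1,\dots,X_J$ be the recurrent classes of $P^0$, and fix a state $x_i$ in each $X_i$. Under $P^0$ every state leads to a recurrent class, and each such class is closed and communicating. Therefore

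(4) for every state $y$ there is a $k$ with $d(y,x_k)=0$;

(5) $d(x_i,x)=0$ if and only if $x\in X_i$.

Put $r_{ij}=d(x_i,x_j)$. Movement within a class is free, so this is the least resistance of any path from $X_i$ to $X_j$.

STOCHASTIC POTENTIAL: A *$j$-tree* is a directed graph on $\{1,\dots,J\}$ in which no edge leaves $j$, one edge leaves each other vertex, and every vertex leads to $j$. Its resistance is the sum of $r_{kl}$ over its edges $(k,l)$. The *stochastic potential* $\gamma_j$ of $X_j$ is the least resistance of a $j$-tree.

Write $\gamma^*=\min_j\gamma_j$, and let $X^*$ be the union of the classes with potential $\gamma^*$.

THEOREM 1 (Young (1993, Theorem 4)): *Let $P^\varepsilon$ be a regular perturbation of $P^0$ on a finite state space. Then*

(i) *$\mu^\varepsilon$ converges to a stationary distribution $\mu^0$ of $P^0$;*

(ii) *$\mu^0_x>0$ if and only if $x\in X^*$.*

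## 4. ASYMPTOTIC BEHAVIOR OF THE STATIONARY DISTRIBUTION

HEIGHT AND LEVEL: The *height* of a state $x$ and the *level* of an edge $(x,y)$ are

$$u(x)=\min_i\,[\gamma_i+d(x_i,x)],\qquad w(x,y)=u(x)+r(x,y).$$

Our guess is that $\mu^\varepsilon_x$ has order $\varepsilon^{u(x)-\gamma^*}$, so that edges of low level carry large flows. If $(x,y)$ lies on a path of resistance $\rho$ starting at $x_i$, then $d(x_i,x)+r(x,y)\le\rho$. Hence

(6) *on a path of resistance $\rho$ starting at $x_i$, every edge has level at most $\gamma_i+\rho$.*

LEMMA: *Every edge of $G$ of level $t$ lies on a closed path whose edges all have level at most $t$.*

PROOF: Let $(x,y)$ have level $t$. Choose $i$ with $u(x)=\gamma_i+d(x_i,x)$, and by (4) choose $k$ with $d(y,x_k)=0$. Go from $x_i$ to $x$ by a path of least resistance, then along $(x,y)$, then to $x_k$ at no cost. This path has resistance $t-\gamma_i$. Thus $\gamma_i+r_{ik}\le t$, and by (6) the edges of the path have level at most $t$.

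It remains to return from $x_k$ to $x_i$, if $k\ne i$. Take an $i$-tree of resistance $\gamma_i$, and let $(j,l)$ be any edge on its route from $k$ to $i$. Deleting $(j,l)$ and adding $(i,k)$ produces a $j$-tree: every vertex still leads to $j$ or to $i$, and $i$ now leads through $k$ to $j$. So $\gamma_j\le\gamma_i-r_{jl}+r_{ik}$, which gives

$$\gamma_j+r_{jl}\le\gamma_i+r_{ik}\le t.$$

By (6), a path of least resistance from $x_j$ to $x_l$ uses only edges of level at most $t$. Joining these paths along the route from $k$ to $i$ closes the path. ∎

PROOF OF THEOREM 1: Write

$$\mu^\varepsilon_x=Z^\varepsilon\,\varepsilon^{u(x)}f^\varepsilon_x,$$

where the number $Z^\varepsilon>0$ is chosen so that $f^\varepsilon$ is a probability vector. We shall show that $f^\varepsilon$ converges to a strictly positive vector.

Let $B$ be a nonempty proper subset of $X$. Since $\mu^\varepsilon$ is stationary, the flow out of $B$ equals the flow into it:

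$$\sum_{x\in B,\ y\notin B}\mu^\varepsilon_xP^\varepsilon_{xy}=\sum_{x\notin B,\ y\in B}\mu^\varepsilon_xP^\varepsilon_{xy}.\tag{7}$$

Let $t$ be the least level of an edge that leaves or enters $B$. Let $B^+$ be the set of edges of level $t$ that leave $B$, and $B^-$ the set of those that enter it. A closed path that enters $B$ must also leave it, so the lemma shows that $B^+$ is nonempty.

By (3), the term of (7) for the edge $(x,y)$ equals $Z^\varepsilon\varepsilon^{w(x,y)}f^\varepsilon_x\,(c_{xy}+o(1))$. Divide (7) by $Z^\varepsilon\varepsilon^t$. The terms of level greater than $t$ tend to zero, so every limit point $f$ of $f^\varepsilon$ satisfies the linear equations

$$\sum_{(x,y)\in B^+}c_{xy}f_x=\sum_{(x,y)\in B^-}c_{xy}f_x\qquad\text{for all }\emptyset\ne B\subsetneq X.\tag{8}$$

*A nonnegative solution of (8) is either zero or strictly positive.* Otherwise we could take $B$ to be its support, making the left side positive and the right side zero.

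In particular, every limit point is strictly positive. If $f$ and $g$ are limit points and $\theta=\min_xf_x/g_x$, then $f-\theta g$ is a nonnegative solution of (8) with a zero coordinate. Hence $f=\theta g$, and since both sum to one, $f=g$. By compactness of the simplex, $f^\varepsilon$ converges to a strictly positive vector $f$.

Finally, $u(x)\ge\gamma^*$, and by (5) equality holds exactly when $x\in X^*$. Since $\mu^\varepsilon$ sums to one,

$$\varepsilon^{\gamma^*-u(x)}\mu^\varepsilon_x=\frac{f^\varepsilon_x}{\sum_{y\in X}\varepsilon^{u(y)-\gamma^*}f^\varepsilon_y}\ \longrightarrow\ \frac{f_x}{\sum_{y\in X^*}f_y}\in(0,\infty).\tag{9}$$

Thus $\mu^\varepsilon$ has a limit $\mu^0$, whose support is $X^*$. Taking limits in $\mu^\varepsilon P^\varepsilon=\mu^\varepsilon$ and using (2), we obtain $\mu^0P^0=\mu^0$. ∎

Formula (9) says somewhat more than the theorem. It gives the exact order of every stationary probability, including those of transient states, and (8) determines the leading constants.

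## 5. ADAPTIVE PLAY WITH MISTAKES

We now recover Young's result for games. Fix a finite $n$-person game, a memory $m$, and a sample size no greater than $m$. A state $h$ lists the last $m$ plays, and in each period the players act independently.

With probability $1-\varepsilon\lambda_i$, where $\lambda_i>0$, player $i$ draws a strategy from a distribution $p_i(\cdot\,|\,h)$. Its support is the set of his best replies to samples from $h$. With probability $\varepsilon\lambda_i$ he experiments, drawing from a distribution $q_i(\cdot\,|\,h)$ of full support. A strategy outside the support of $p_i(\cdot\,|\,h)$ is a *mistake*.

If $h'$ arises from $h$ by dropping the oldest play and appending $s=(s_1,\dots,s_n)$, then

$$P^\varepsilon_{hh'}=\prod_{i=1}^n\bigl[(1-\varepsilon\lambda_i)\,p_i(s_i\,|\,h)+\varepsilon\lambda_i\,q_i(s_i\,|\,h)\bigr].\tag{10}$$

All other transitions have probability zero.

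THEOREM 2 (Young (1993, Theorem 2)): *In a finite game, a state of adaptive play is stochastically stable if and only if it belongs to a recurrent class of $P^0$ with minimum stochastic potential. The set of such states is the same for all positive $\lambda_i$ and all $q_i$ of full support.*

PROOF: Any state can be reached from any other by $m$ periods of experiments, so (1) holds. Condition (2) is clear from (10). The $i$th factor in (10) is a positive constant times $\varepsilon$ if $s_i$ is a mistake, and otherwise it has a positive limit. So (3) holds, and the resistance of a transition is its number of mistakes. Neither this number nor $P^0$ involves $\lambda_i$ or $q_i$. Now apply Theorem 1. ∎

## 6. A FOUR-STATE EXAMPLE

The following process, which plays no part in the proof, shows how the method deals with a junction.

EXAMPLE: Let $X=\{1,2,3,z\}$, and for $0<\varepsilon\le1/2$ let $P^\varepsilon$ be

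| | $1$ | $2$ | $3$ | $z$ |
|---|---|---|---|---|
| $1$ | $1-\varepsilon$ | $0$ | $0$ | $\varepsilon$ |
| $2$ | $0$ | $1-\varepsilon$ | $0$ | $\varepsilon$ |
| $3$ | $\varepsilon$ | $0$ | $1-\varepsilon$ | $0$ |
| $z$ | $(1-\varepsilon)/2$ | $(1-\varepsilon)/2$ | $\varepsilon$ | $0$ |

The recurrent classes of $P^0$ are $\{1\}$, $\{2\}$, and $\{3\}$. We have $r_{12}=r_{21}=r_{31}=1$ and $r_{13}=r_{23}=r_{32}=2$, so the potentials are $2$, $2$, and $3$.

The paths from $1$ and $2$ to $3$ merge at $z$. Together they have resistance $3$, whereas $r_{13}+r_{23}=4$ counts the edge $(z,3)$ twice. It is this sharing of edges that calls for surgery when trees on states are compared with trees on classes. Our argument never adds up the resistances of different paths in $G$, so sharing does no harm.

The heights of $1,2,3,z$ are $2,2,3,3$. The four edges between $z$ and $\{1,2\}$ have level $3$, while $(z,3)$ and $(3,1)$ have level $4$. For $B=\{1\},\{2\},\{3\}$, equations (8) read

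$$f_1=f_z/2,\qquad f_2=f_z/2,\qquad f_3=f_z.$$

By (9), the stationary probabilities are asymptotic to $1/2$, $1/2$, $\varepsilon$, and $\varepsilon$. This agrees with the exact solution

$$\mu^\varepsilon=\frac{1}{1+2\varepsilon}\left(\frac{1+\varepsilon}{2},\ \frac{1-\varepsilon}{2},\ \varepsilon,\ \varepsilon\right).$$

## 7. CONCLUSION

For a regular perturbation of a finite Markov chain, the existence of the limiting distribution and the location of its support both follow from the balance of flows. Trees enter only once, to show that the heights built from the stochastic potential put the largest inflow and the largest outflow of every set on the same scale.

Two matters lie outside the argument. One is computation. System (8) has an equation for every nonempty proper subset of states, and we have used it to prove convergence rather than as an algorithm. The other is speed. Compactness does not tell us how small the noise must be before the limit is a good approximation. An estimate of that kind would require information about the rate of convergence in (3).

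## REFERENCES

ALBERICI, DIEGO, DAVIDE GABRIELLI, AND GIULIA PALLOTTA (2026): "The Invariant Measure of Multiscale Markov Chains via Fast Arborescence Factorization," arXiv:2606.31596.

BETZ, VOLKER, AND STÉPHANE LE ROUX (2015): "Stable States of Perturbed Markov Chains," arXiv:1508.05299.

CONNORS, DANIEL P., AND P. R. KUMAR (1988): "Balance of Recurrence Order in Time-Inhomogeneous Markov Chains with Application to Simulated Annealing," *Probability in the Engineering and Informational Sciences*, 2, 157–184.

DESAI, MADHAV, SUNIL KUMAR, AND P. R. KUMAR (1994): "Quasi-Statically Cooled Markov Chains," *Probability in the Engineering and Informational Sciences*, 8, 1–19.

FREIDLIN, MARK, AND ALEXANDER WENTZELL (1984): *Random Perturbations of Dynamical Systems*. New York: Springer-Verlag.

KANDORI, MICHIHIRO, GEORGE MAILATH, AND RAFAEL ROB (1993): "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, 61, 29–56.

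PUHALSKII, ANATOLII A. (2021): "Large Deviation Limits of Invariant Measures," arXiv:2006.16456.

ROTHBLUM, URIEL G., HANS SCHNEIDER, AND MICHAEL H. SCHNEIDER (1992): "Characterizations of Max-Balanced Flows," *Discrete Applied Mathematics*, 39, 241–261.

WICKS, JOHN R., AND AMY GREENWALD (2005): "An Algorithm for Computing Stochastically Stable Distributions with Applications to Multiagent Learning in Repeated Games," in *Proceedings of the Twenty-First Conference on Uncertainty in Artificial Intelligence*; arXiv:1207.1424.

YOUNG, H. PEYTON (1993): "The Evolution of Conventions," *Econometrica*, 61, 57–84.
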